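# Maximin Procedures for Multiple Testing with Complex Alternatives: Existence, Uniqueness and Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rosset, Heller, Painsky and Aharoni characterized the most powerful procedure with strong family-wise error rate (FWER) or false discovery rate (FDR) control for $K$ exchangeable simple hypotheses. For complex alternatives they gave a sufficient condition for a procedure to be maximin, and left existence and sparsity open. We extend their characterization to complex hypotheses without that condition, allowing unbounded parameter sets. A maximin procedure and a pair of least favourable measures exist. For average power, the procedure is unique, nonrandomized and step-down, apart from one explicit degenerate case. We also prove that, for independent normal means with FWER control, the earlier condition cannot hold once the maximin average power exceeds $1/K$. Finally, for independent normal means we construct a procedure with strong control whose worst-case power is within $\varepsilon$ of the maximin value, in time quasi-polynomial in $K/\varepsilon$. For independent simple hypotheses the time is polynomial.

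## 1 Introduction

A study that tests several hypotheses must guard against false findings, and it pays for this protection in power. It is natural to ask how small the payment can be. For one simple hypothesis, the Neyman–Pearson lemma gives the answer. With $K$ hypotheses, of which $R$ are rejected and $V$ are falsely rejected, one first chooses an error measure $Err$, usually

$$\text{FWER}=\mathbb P(V>0)\qquad\text{or}\qquad \text{FDR}=\mathbb E\big[V/\max(R,1)\big].$$

One then maximizes power subject to *strong control*: $Err\le\alpha$ at every parameter value.

Rosset, Heller, Painsky and Aharoni (2022), henceforth RHPA, solved this problem for exchangeable simple hypotheses. Their main result says that the optimal multiple testing (OMT) procedure rejects the largest likelihood ratios, through a step-down rule determined by $K$ Lagrange multipliers.

Effect sizes are rarely known, however, and in multiple testing they affect the error as well as the power. The relevant problem is therefore a maximin problem with a continuum of constraints. RHPA showed that it reduces to the simple case if a single effect size is least favourable for power and a single effect size is least favourable for error. They gave no guarantee otherwise.

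Our first goal is to remove this restriction. In §2 we prove the ordering and the Lagrangian characterization for the full maximin problem, together with existence and uniqueness. We also show that the extension is needed: the sufficient condition of RHPA fails for normal means in a wide range of settings, including their example with three hypotheses.

Our second goal is to bound the cost of finding the solution. In §3 we reduce the constraints for normal means, which range over all of $\mathbb R^K$, to a quasi-polynomial number of vectors with few distinct coordinates. This gives an algorithm with finite-sample guarantees on error and power. Table 1 summarizes the contributions.

*Table 1. Results for general $K$ and unrestricted decision rules. New results are in bold.*

| | Simple alternative | Complex alternative |
|---|---|---|
| Form of the optimum | Step-down rule (RHPA) | Sufficient condition (RHPA); **full characterization (Theorem 2.1)** |
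| Computation | Convergent iteration for FWER (Dubey and Huo, 2026); **polynomial time for FWER and FDR (Theorem 3.1)** | **Quasi-polynomial time for normal means (Theorem 3.1)** |

Work following RHPA has mostly treated simple hypotheses or two hypotheses. We compare it with our results in §4, where we also credit the techniques that we borrow.

## 2 Maximin procedures for exchangeable complex hypotheses

### 2.1 Problem formulation and notation

Fix $K\ge2$ and $\alpha\in(0,1)$, and write $[K]=\{1,\dots,K\}$. The data $X=(X_1,\dots,X_K)$ have a jointly measurable density $f_\theta(x)$ with respect to the $K$-fold product $dx$ of a $\sigma$-finite measure. The $i$th null hypothesis is $\theta_i\le0$, so the set of false nulls is $h(\theta)=\{i:\theta_i>0\}$. (RHPA use the opposite sign.)

Let $\Theta\ni0$ and $\Theta_B\subset(0,\infty)$ be nonempty closed subsets of $\mathbb R$. Error is controlled on $\Omega=\Theta^K$. Power is evaluated on the set $\Omega_B$ of vectors with $L\ge1$ coordinates in $\Theta_B$ and the others equal to $0$. Simple hypotheses correspond to $\Theta=\{0,1\}$ and $\Theta_B=\{1\}$.

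A *policy* $D$ rejects the set $S\subseteq[K]$ with probability $D_S(x)$. It is *binary* if these probabilities are $0$ or $1$, and *symmetric* if $D_{\sigma S}(\sigma x)=D_S(x)$ for all permutations $\sigma$. We impose neither property. Power and error are

$$\Pi_\theta(D)=\mathbb E_\theta\sum_S D_S(X)\,a(S,\theta),\qquad Err_\theta(D)=\mathbb E_\theta\sum_S D_S(X)\,b(S,\theta).$$

We consider the same criteria as RHPA:

- average power $\Pi_L$, with $a=|S\cap h(\theta)|/L$;
- the power $\Pi_{any}$ to make some discovery, with $L=K$ and $a=\mathbb I\{S\neq\emptyset\}$;
- FWER, with $b=\mathbb I\{S\not\subseteq h(\theta)\}$;
- FDR, with $b=|S\setminus h(\theta)|/\max(|S|,1)$.

A policy is *valid* if $Err_\theta(D)\le\alpha$ for all $\theta\in\Omega$. It is *maximin* if it attains

$$v=\sup_{D\text{ valid}}\ \inf_{\theta\in\Omega_B}\Pi_\theta(D).\tag{2.1}$$

Let $\Lambda(X_i)$ be a real statistic, typically an increasing function of the likelihood ratio (LR), and let $\sigma_{ij}$ interchange $i$ and $j$. The following assumptions concern $\theta\in(\Theta\cup\Theta_B)^K$.

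**Assumption 2.1 (exchangeability).** $f_{\sigma\theta}(\sigma x)=f_\theta(x)$ for all $\sigma$.

**Assumption 2.2 (arrangement increasing).** If $\theta_i>0\ge\theta_j$ and $\Lambda(x_i)\ge\Lambda(x_j)$, then $f_\theta(x)\ge f_\theta(\sigma_{ij}x)$.

**Assumption 2.3 (non-redundancy).** For every nonzero finite signed measure $\nu$, we have $\int f_\theta(x)\,\nu(d\theta)\ne0$ for almost every $x$.

**Assumption 2.4 (regularity).** One of the following holds.

(a) $\Theta$ and $\Theta_B$ are compact, and $\theta\mapsto f_\theta$ is continuous in $L^1$.

(b) $\Theta_B\subseteq\Theta$ and $X=\theta+Z$, where $Z$ has a fixed Lebesgue density on $\mathbb R^K$. Moreover, $\Theta_B$ is bounded or the coordinates of $Z$ are independent.

For simple hypotheses, Assumptions 2.1–2.3 follow from those of RHPA, and Assumption 2.4 is automatic. All four hold for independent normal means with arbitrary closed sets $\Theta_B\subseteq\Theta$. Appendix B verifies this and gives other examples.

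### 2.2 The linear representation and the LR ordering

Define

$$A_S(\theta,x)=\frac1{K!}\sum_\sigma a(S,\sigma\theta)f_{\sigma\theta}(x),\qquad B_S(\theta,x)=\frac1{K!}\sum_\sigma b(S,\sigma\theta)f_{\sigma\theta}(x).$$

For a symmetric policy,

$$\Pi_\theta(D)=\int\sum_S D_S(x)A_S(\theta,x)\,dx,\qquad Err_\theta(D)=\int\sum_S D_S(x)B_S(\theta,x)\,dx.\tag{2.2}$$

For a general policy, these integrals are the averages of $\Pi_{\sigma\theta}(D)$ and $Err_{\sigma\theta}(D)$ over $\sigma$.

Let $S_k=S_k(x)$ index the $k$ largest values of $\Lambda(x_i)$. Ties are broken uniformly at random; under Assumptions 2.1–2.3 they have probability zero (Appendix B). A policy is *LR-ordered* if it almost surely rejects one of $S_0,\dots,S_K$. The interchange argument of RHPA applies to each $\theta$ separately, and gives the following.

**Lemma 2.1.** *Under Assumptions 2.1 and 2.2, if $|S|=k$, then $A_{S_k}\ge A_S$ and $B_{S_k}\le B_S$ at every $(\theta,x)$. Hence replacing the rejection set $S$ of a symmetric policy by $S_{|S|}$ lowers no power and raises no error.*

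Proofs are given in Appendix A.

### 2.3 The maximin procedures

The Lagrange multipliers are now finite nonnegative measures, $\pi$ on $\Omega_B$ and $\mu$ on $\Omega$, with total masses $|\pi|$ and $|\mu|$. Put

$$W_S(x)=\int a(S,\theta)f_\theta(x)\,\pi(d\theta)-\int b(S,\theta)f_\theta(x)\,\mu(d\theta).$$

The Lagrangian and its maximum are

$$\mathcal L(D,\pi,\mu)=\int\Pi_\theta(D)\,d\pi+\int\big(\alpha-Err_\theta(D)\big)\,d\mu,$$

$$F(\pi,\mu)=\max_D\mathcal L(D,\pi,\mu)=\alpha|\mu|+\int\max_S W_S(x)\,dx.$$

Since $W_\emptyset=0$, we have $F\ge\alpha|\mu|$. Every valid policy satisfies

$$|\pi|\inf_{\theta\in\Omega_B}\Pi_\theta(D)\ \le\ \int\Pi_\theta(D)\,d\pi\ \le\ \mathcal L(D,\pi,\mu)\ \le\ F(\pi,\mu),\tag{2.3}$$

so $F(\pi,\mu)\ge v|\pi|$.

Suppose that $\pi$ and $\mu$ are invariant under permutations. Then $W_S=\int A_S\,d\pi-\int B_S\,d\mu$, and Lemma 2.1 shows that the Lagrangian is maximized by the symmetric policy

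$$D^{\pi,\mu}:\quad\text{reject }S_k(x)\text{ for the smallest }k\in\{0,\dots,K\}\text{ that maximizes }W_{S_k}(x).\tag{2.4}$$

This is the step-down rule of RHPA, with integrals in place of their sums over multipliers. Our main theorem says that it solves the maximin problem.

**Theorem 2.1.** *Let Assumptions 2.1–2.4 hold, and let the error measure be FWER or FDR.*

1. *A maximin policy exists. There are an invariant probability measure $\pi^*$ on $\Omega_B$ and an invariant measure $\mu^*$ on $\Omega$, with $|\mu^*|\le v/\alpha$, such that $F(\pi^*,\mu^*)=v$.*

2. *A valid policy is maximin if and only if it almost everywhere chooses a maximizer of $W_S(x)$ for $(\pi^*,\mu^*)$, has error $\alpha$ at $\mu^*$-almost every $\theta$, and attains its worst-case power at $\pi^*$-almost every $\theta$.*

3. *For $\Pi_L$, every maximin policy is LR-ordered. Call the pair degenerate if $L<K$ and $\mu^*=c\pi^*$, where $c=1$ for FWER and $c=K/(K-L)$ for FDR. If the pair is not degenerate, in particular if $L=K$, then the binary policy $D^{\pi^*,\mu^*}$ is the unique maximin policy, up to null sets. If it is degenerate, a maximin policy can differ from $D^{\pi^*,\mu^*}$ only by rejecting all hypotheses where $D^{\pi^*,\mu^*}$ rejects none.*

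4. *For $\Pi_{any}$, the policy $D^{\pi^*,\mu^*}$ is maximin and makes at most one rejection. All maximin policies make a rejection on the same event, up to null sets.*

The degenerate case occurs even for simple hypotheses. Take FWER, $K=3$ and $L=1$, with independent $p$-values whose alternative density is $g(u)=5/4-u/2$. Let $\mu=\pi$ be uniform on $\Omega_B$. Since $3/4\le g\le5/4$, we have $W_S<0$ unless $S$ is empty or full, in which case $W_S=0$. Thus $v=\alpha$, and rejecting everything with probability $\alpha$ is optimal. By part 2, rule (2.4) then rejects nothing, for any optimal pair. So the existence statement for the step-down solution in RHPA needs the same exception.

### 2.4 Example: one least favourable effect size is not enough

Let $X_i\sim N(\theta_i,1)$ be independent, with $\Theta=[0,\infty)$ and $\Theta_B=[\theta_0,\infty)$. Consider FWER and average power with $L=K$.

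For $s,t>0$, let $D^{s,t}$ maximize the power at $(s,\dots,s)$ subject to error control on $\{0,t\}^K$. The maximin criterion of RHPA (Theorem 3.1 in their revised arXiv version) certifies a policy of this form, provided that it is valid and has its lowest power at $(s,\dots,s)$.

**Theorem 2.2.** *In this setting, for all $K\ge2$ and $s,t>0$, either $D^{s,t}$ is not valid on $[0,\infty)^K$, or*

$$\limsup_{u\to\infty}\ \Pi_{(u,\theta_0,\dots,\theta_0)}(D^{s,t})\le 1/K.$$

*Hence no $D^{s,t}$ is maximin when $v>1/K$.*

Since $v\ge\alpha$, this covers every $\theta_0$ when $K>1/\alpha$. It also covers $K=3$, $\theta_0=2$ and $\alpha=0.05$, because Bonferroni's procedure already has worst-case power $0.449$ there.

RHPA report a numerical verification of their criterion in the latter example. Theorem 2.2 shows that it cannot hold on the whole unbounded range. The loss of power appears when one mean is very large, so it can escape a bounded numerical search. These remarks refer to the arXiv text. A correction to the journal version is cited by Li and Dong (2026); we have not seen it.

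## 3 Beyond existence: computing the procedures for any $K$

The measures in Theorem 2.1 live on $K$-dimensional sets, and even checking validity involves a supremum over such a set. We now show that the problem can nevertheless be solved to any accuracy without a cost exponential in $K$.

We count real arithmetic, comparisons, elementary functions, evaluations of the marginal densities and one-dimensional random draws as unit operations.

**Theorem 3.1.** *Let $\varepsilon,\delta\in(0,1)$, and take any of the power and error criteria above. In each of the following settings, a randomized algorithm constructs a symmetric, LR-ordered, randomized policy. With probability at least $1-\delta$, this policy is valid at level $\alpha$ on all of $\Omega$ and has power at least $v-\varepsilon$ on all of $\Omega_B$.*

1. *For $K$ independent copies of a simple testing problem, the running time is polynomial in $K$, $1/(\alpha\varepsilon)$ and $\log(1/\delta)$.*

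2. *For independent $X_i\sim N(\theta_i,1)$, with $\Theta=[0,\infty)$ or $\mathbb R$, and with $\Theta_B=[\theta_0,\theta_1]$ or $[\theta_0,\infty)$, the running time is at most*
$$\exp\!\Big(C\log^6\frac{K}{\alpha\varepsilon}\Big)\,\log\frac2\delta,$$
*where $C$ is an absolute constant.*

*The same bounds cover applying the policy to a data set.*

The probability $\delta$ refers to simulations made before the data are seen. Taking $\theta_1=\theta_0$ gives the "single objective" problem of RHPA. When the maximin policy is unique, the decisions converge as well as the power.

**Corollary 3.1.** *In the non-degenerate case of Theorem 2.1(3), let $D_n$ be valid policies whose worst-case power tends to $v$. Then, at every $\theta$, the probability that $D_n$ and $D^{\pi^*,\mu^*}$ reject the same set tends to one.*

### 3.1 A sparse set of constraints

Part 2 of Theorem 3.1 rests on two facts about normal distributions. Distances below are in total variation.

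The first fact brings unbounded means into a short interval. Simply truncating the data would not do, since the result would no longer be normal. We use a random transformation that approximately stays within mixtures of the model.

**Lemma 3.1.** *There is an absolute $\eta_0>0$ such that for each $\eta\le\eta_0$ there is $H=O(\log^4(1/\eta))$ with the following property. For every $\tau\in\mathbb R$, an explicit Markov kernel $Q_\tau$ maps $N(\theta,1)$ to within $2\eta$ of*

- *$N(\theta,1)$, if $\theta\le\tau$;*
- *a mixture of the laws $N(t,1)$ with $t\in[\tau,\tau+H]$, if $\theta\ge\tau$.*

The second fact is that a symmetric policy is sensitive to only a few power sums of a group of nearby means.

**Lemma 3.2.** *Let $I$ be a closed interval of length at most $1/16$, and let $n,d\ge1$.*

1. *If $s,t\in I^n$ and $\sum_i s_i^j=\sum_i t_i^j$ for $j=1,\dots,d$, then the laws of the order statistics of $N(s,\mathrm{Id})$ and $N(t,\mathrm{Id})$ are within $n2^{1-d}$.*
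2. *For every $s\in I^n$, there is such a $t$ with at most $d+2$ distinct coordinates.*

Together they give an approximate answer to the sparsity question of RHPA.

**Proposition 3.1.** *In the setting of Theorem 3.1(2), let $0<\gamma<1/2$ and $\ell=\log(K/\gamma)$, and suppose that $\theta_0\le3\sqrt\ell$. There are an explicit kernel $Q$ and explicit lists $\Omega'\subset\Omega$ and $\Omega'_B\subseteq\Omega_B$ with the following properties. The lists contain $\exp(O(\ell^6))$ vectors, each with $O(\ell^5)$ distinct coordinates. For every symmetric $D$, the policy $DQ$ that applies $Q$ independently to each coordinate and then applies $D$ satisfies*

$$\sup_{\theta\in\Omega}Err_\theta(DQ)\le\max_{\theta\in\Omega'}Err_\theta(D)+\gamma,\qquad \inf_{\theta\in\Omega_B}\Pi_\theta(DQ)\ge\min_{\theta\in\Omega_B'}\Pi_\theta(D)-\gamma.\tag{3.1}$$

For simple hypotheses, (3.1) holds trivially. Take $Q$ to be the identity, one vector in $\Omega'_B$, and one vector in $\Omega'$ for each positive number of true nulls.

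### 3.2 The resulting algorithm

Set $\gamma=\alpha\varepsilon/7$ and $\ell=\log(K/\gamma)$. In the normal case with $\theta_0>3\sqrt\ell$, reject the hypotheses with $X_i>\sqrt{2\ell}$.

In all other cases, take $Q$, $\Omega'$ and $\Omega'_B$ as in §3.1. Introduce a symbol $*$ with $Err_*\equiv\alpha$. For each of the $N$ pairs $(\theta,\omega)\in\Omega_B'\times(\Omega'\cup\{*\})$, put

$$G_{\theta,\omega}(D)=\alpha\,\Pi_\theta(D)+\alpha-Err_\omega(D).$$

Start from uniform weights on the pairs, and repeat the following for $t=1,\dots,T=\lceil2\gamma^{-2}\log N\rceil$.

1. Let $\pi$ be $\alpha$ times the first marginal of the weights, and let $\mu$ be the second marginal restricted to $\Omega'$. Average both over permutations, and set $D_t=D^{\pi,\mu}$.
2. Estimate each $\Pi_\theta(D_t)$ and $Err_\omega(D_t)$ from $\lceil\log(4NT/\delta)/(2\gamma^2)\rceil$ fresh simulated data sets. This gives estimates $\hat G_{\theta,\omega}(D_t)$.
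3. Multiply each weight by $\exp(-\gamma\hat G_{\theta,\omega}(D_t))$ and renormalize.

Let $\hat e\ge\alpha$ be the largest time-averaged error estimate over $\Omega'\cup\{*\}$. The output policy acts as follows. With probability $1-\alpha/(\hat e+2\gamma)$ it rejects nothing. Otherwise it draws $t$ uniformly, finds the number $k$ of rejections made by $D_tQ$, and rejects $S_k(X)$.

The averages over permutations are never enumerated. Appendix C shows how to evaluate $D_t$ without them.

## 4 Related work

### 4.1 Previous work on simple hypotheses

Lemma 2.1 and the form of rule (2.4) come from RHPA. Lin and Tokdar (2026) prove strong duality for a related FDR problem with an additional posterior constraint. They use analyticity to exclude ties, and identify a degenerate multiplier analogous to the one in Theorem 2.1(3).

Dubey and Huo (2026) give a practical algorithm for FWER and $\Pi_K$ under independence, with polynomial cost per sweep. They prove convergence of its population version under boundedness and slope conditions on the alternative density. Their Monte Carlo guarantees are asymptotic for fixed $K$. Theorem 3.1(1) bounds the total work, needs no condition on the densities, and covers FDR and the other power criteria.

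### 4.2 Previous work on maximin procedures

Rosenblum, Liu and Yen (2014) handle complex alternatives for two hypotheses by discretization. Li and Dong (2026) solve a minimax regret problem for two normal statistics within the class of monotone procedures. They obtain least favourable priors and, under a further condition, uniqueness. We know of no earlier characterization or complexity bound for (2.1) with general $K$.

Compactness and least favourable distributions are classical tools for a single test (Wald, 1950; Lehmann, 1952; Rudloff and Karatzas, 2010), and the first step in the proof of Theorem 2.1 follows them. The additional difficulty here is that a distant parameter need not be easy: one mean can diverge while the other hypotheses remain hard to test.

### 4.3 Previous work on approximation

The iteration in §3.2 is the multiplicative weights method for games (Freund and Schapire, 1999). Elliott, Müller and Watson (2015) and Aradillas Fernández et al. (2025) use related iterations for a single test with finitely many null distributions. The main new ingredient in Theorem 3.1 is Proposition 3.1.

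Lemma 3.2 is modelled on results for sums of Bernoulli variables: moment matching (Roos, 2000; Daskalakis and Papadimitriou, 2015) and the reduction to few distinct parameters (Diakonikolas, Kane and Stewart, 2016). Its proof expands a permutation mixture around the average marginal, as do Han and Niles-Weed (2024). The monotonicity step in Theorem 2.2 is the lattice argument of Topkis (1978).

## 5 Discussion and conclusion

The step-down structure found by RHPA persists for complex hypotheses, once the multipliers are allowed to be measures. Restricting them to one effect size is in general impossible. For normal means, a quasi-polynomial number of parameter vectors suffices for any prescribed accuracy.

Theorem 3.1(2) is a complexity result, and its constants are too large for direct use. We have not optimized the exponent, and we do not know whether polynomial time is possible. We also leave open when the exact least favourable measures have finite support, and whether the complexity bound survives the weak monotonicity constraint considered by RHPA.

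## Appendix A. Proofs

We use repeatedly that, for fixed $|S|$, the gain $a$ is nondecreasing and the loss $b$ is nonincreasing in $|S\cap h(\theta)|$.

### Proof of Lemma 2.1

Suppose that $j\in S$, $i\notin S$ and $\Lambda(x_i)\ge\Lambda(x_j)$. Let $S'=\sigma_{ij}S$. In the sum defining $A_{S'}-A_S$, pair each permuted vector $\theta'$ with $\sigma_{ij}\theta'$.

If hypotheses $i$ and $j$ are both true or both false, the pair contributes zero. Otherwise we may take $\theta'_i>0\ge\theta'_j$, and the contribution is

$$\frac1{K!}\big(a(S',\theta')-a(S,\theta')\big)\big(f_{\theta'}(x)-f_{\theta'}(\sigma_{ij}x)\big)\ge0.$$

With $b$ in place of $a$, the sign is reversed. Finitely many such interchanges lead from $S$ to $S_k$. The last assertion follows from (2.2). ∎

### Proof of Theorem 2.1

**Step 1: existence, and absence of a duality gap.** The policies form a convex, weak\* compact subset of $(L^\infty)^{2^K}$. Each $\Pi_\theta$ and $Err_\theta$ is affine and weak\* continuous. So the valid policies form a nonempty compact set, on which the upper semicontinuous function $\inf_\theta\Pi_\theta$ attains its maximum.

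Fix $n\ge1$. The closed sets $\{\Pi_\theta\ge v+1/n\}$ for $\theta\in\Omega_B$ and $\{Err_\theta\le\alpha\}$ for $\theta\in\Omega$ have empty intersection. Hence so do finitely many of them. Map each policy to the corresponding finite vector of values $\Pi_\theta-v-1/n$ and $\alpha-Err_\theta$. The image is compact and convex, and it misses the nonnegative orthant.

Strict separation gives finitely supported nonnegative measures with $F(\pi_n,\mu_n)<(v+1/n)|\pi_n|$. Since $F\ge0$, we have $|\pi_n|>0$. Normalize so that $|\pi_n|=1$. Then $|\mu_n|\le2/\alpha$.

**Step 2: passage to the limit.** Transport these measures to the compact space $[-\infty,\infty]^K\times2^{[K]}$ by $\theta\mapsto(\theta,h(\theta))$. On this space, evaluate $a$ and $b$ at the label $h$, which makes them continuous. Along a subsequence, the measures converge weakly to some $\bar\pi$ and $\bar\mu$, with $|\bar\pi|=1$.

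On the support of $\bar\mu$ we have $h(\theta)\subseteq h$. On the support of $\bar\pi$ we have $h(\theta)=h$, because $\Theta_B$ is bounded away from zero.

Under Assumption 2.4(a), the map $\theta\mapsto\mathbb E_\theta D_S$ is continuous for every policy. The Lagrangians therefore converge, and $F(\bar\pi,\bar\mu)\le v$.

Under Assumption 2.4(b), extend the model $X=\theta+Z$ to $\theta\in[-\infty,\infty]^K$. If $D$ is continuous on $[-\infty,\infty]^K$, then $\theta\mapsto\mathbb E_\theta D_S$ is continuous by dominated convergence. Hence $\mathcal L(D,\bar\pi,\bar\mu)\le v$.

Continuous policies are dense among Borel policies in $L^1$ of the finite measure $\int\mathbb P_\theta\,d(\bar\pi+\bar\mu)$: approximate each $D_S$ by a continuous function, and project onto the simplex. So the inequality holds for all policies in the extended model.

Partition $[-\infty,\infty]^K$ into $3^K$ faces, according to which coordinates are $-\infty$, finite or $+\infty$. The observation lies in the same face as the parameter, so the Lagrangian can be maximized on each face separately. Writing $\bar\pi_e,\bar\mu_e$ for the restrictions to a face $e$, we get

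$$\sum_e F(\bar\pi_e,\bar\mu_e)\le v=\sum_e v|\bar\pi_e|.$$

All terms on the left are nonnegative. Hence some face has $|\bar\pi_e|>0$ and $F(\bar\pi_e,\bar\mu_e)\le v|\bar\pi_e|$. Keep only this face, and normalize.

This face has no coordinate equal to $-\infty$. If $\Theta_B$ is bounded, it has no infinite coordinate at all. Otherwise the noise coordinates are independent, and we replace each infinite coordinate, in both measures, by a fixed $\tau\in\Theta_B\subseteq\Theta$. This multiplies every $W_S$ by the same probability density in the replaced coordinates, and so leaves $F$ unchanged.

In both cases we now have labelled measures on $\Omega_B$ and $\Omega$, the first of mass one, with $F\le v$. Replace each label by $h(\theta)$. This does not change the gains and can only increase $b$, so $F$ does not increase. Finally, average over permutations. Since $F$ is convex and permutation invariant, it again does not increase.

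By (2.3), the resulting pair has $F(\pi^*,\mu^*)=v$, and $\alpha|\mu^*|\le v$. This proves part 1. Part 2 lists the conditions for equality throughout (2.3). In particular, $\mu^*$ gives no mass to vectors without a true null, since the error there is zero.

**Step 3: ties for $\Pi_L$.** For $S\ne S'$, write $\Delta a=a(S',\cdot)-a(S,\cdot)$ and $\Delta b=b(S',\cdot)-b(S,\cdot)$. Then

$$W_{S'}-W_S=\int f_\theta\,d\nu,\qquad \nu=\Delta a\,\pi^*-\Delta b\,\mu^*.$$

By Assumption 2.3, the two sets tie only on a null set, unless $\nu=0$.

*Suppose that $L<K$ and $\{S,S'\}\ne\{\emptyset,[K]\}$.* Name the sets so that some $i$ lies in $S'\setminus S$. Choose $j\in S$ if $S\neq\emptyset$, and $j\notin S'$ otherwise. The set $E=\{\theta:\theta_i>0\ge\theta_j\}$ has $\pi^*(E)>0$ by invariance.

On passing from $\theta\in E$ to $\sigma_{ij}\theta$, the count $|S'\cap h|$ does not increase, the count $|S\cap h|$ does not decrease, and at least one of them changes. Thus $\Delta a$ falls by at least $1/L$, while $\Delta b$ does not fall. By invariance,

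$$\nu(E)-\nu(\sigma_{ij}E)\ge\pi^*(E)/L>0,$$

so $\nu\ne0$.

For the remaining pair $\{\emptyset,[K]\}$, the equation $\nu=0$ reads $\pi^*=b([K],\cdot)\,\mu^*$. Since $b([K],\cdot)>0$ $\mu^*$-almost everywhere, this is exactly the degenerate case.

*Suppose that $L=K$.* If $|S|\ne|S'|$, the restriction of $\nu$ to $\Omega_B$ is a nonzero multiple of $\pi^*$.

Now let $|S|=|S'|=k$, so that $0<k<K$, and assume $\nu=0$. By invariance, $\mu^*$-almost every $\theta$ satisfies $b(S,\sigma\theta)=b(S',\sigma\theta)$ for all $\sigma$. Let $n\ge1$ be the number of true nulls of such a $\theta$, and pick $i\in S'\setminus S$ and $j\in S\setminus S'$.

- For FDR we must have $n=K$. Otherwise, interchanging a true null at $i$ with a false null at $j$ changes $\Delta b$.
- For FWER we must have $n>K-k$. Otherwise, all the true nulls can be placed outside $S$, with one at $i$, giving $\Delta b=1$.

In either case $b(S,\theta)=1=b([K],\theta)$. Therefore $W_{[K]}-W_S=(1-k/K)\int f_\theta\,d\pi^*>0$ almost everywhere, and the tied sets are not maximizers.

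We have shown that the maximizer of $W_S(x)$ is almost everywhere unique, except that in the degenerate case the set of maximizers may be $\{\emptyset,[K]\}$. Rule (2.4) chooses a maximizer, and chooses $\emptyset$ in the event of this tie. Parts 1 and 2 now give part 3.

**Step 4: the criterion $\Pi_{any}$.** Let $S\ne\emptyset$. For both error measures, $b(S,\theta)$ is at least the average of $b(\{i\},\theta)$ over $i\in S$. So $B_S\ge B_{S_1}$ by Lemma 2.1, while $A_S=A_{S_1}$. Hence $W_S\le W_{S_1}$.

Also $W_S\ne0$ almost everywhere, because its defining signed measure equals $\pi^*$ on $\Omega_B$. Thus any maximin policy $D$ makes a rejection exactly on $\{W_{S_1}>0\}$. On this event $D^{\pi^*,\mu^*}$ rejects $S_1$, and elsewhere it rejects nothing. The two policies have the same power. By (2.2), $Err_\theta(D^{\pi^*,\mu^*})$ is at most the average of $Err_{\sigma\theta}(D)$ over $\sigma$, which is at most $\alpha$. ∎

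### Proof of Theorem 2.2

Apply Theorem 2.1 with $\Theta=\{0,t\}$ and $\Theta_B=\{s\}$, and divide $W_S$ by $f_{(s,\dots,s)}/K$. Almost everywhere, $D^{s,t}$ rejects the unique maximizer of

$$U_S(x)=|S|-\sum_{J:\,J\cap S\ne\emptyset}c_{|J|}\exp\Big((t-s)\sum_{i\notin J}x_i-s\sum_{i\in J}x_i\Big).$$

Here $J$ runs over the possible sets of true nulls, and $c_1,\dots,c_K\ge0$. If $c_n>0$, the FWER equals $\alpha$ at each vector in $\{0,t\}^K$ with $n$ zeros.

As $x_1\to\infty$ with the other coordinates fixed, the terms with $1\in J$ vanish. The other terms are proportional to $e^{(t-s)x_1}$. There are three cases.

**Case 1: $t<s$, or $c_1=\dots=c_{K-1}=0$.** All terms vanish, so eventually every hypothesis is rejected. By bounded convergence, the FWER at $(u,0,\dots,0)$ tends to one. The policy is not valid.

**Case 2: $t>s$, and $c_n>0$ for some $n<K$.** Every $S\not\subseteq\{1\}$ meets a set $J$ of size $n$ that omits $1$, so $U_S\to-\infty$. Eventually at most the first hypothesis is rejected. Bounded convergence gives the stated bound on the power.

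**Case 3: $t=s$, and $c_n>0$ for some $n<K$.** Each term of the sum is now nonincreasing in $x$. Hence, for $x\le x'$ coordinatewise and any $S,S'$,

$$U_{S\cup S'}(x')-U_{S'}(x')\ \ge\ U_S(x)-U_{S\cap S'}(x).$$

Indeed, both sides gain $|S\setminus S'|$. The left side subtracts the terms for which $J$ meets $S$ and misses $S'$. The right side subtracts the larger family for which $J$ meets $S$ and misses $S\cap S'$.

Taking $x=x'$ shows that the maximizers are closed under union, so there is a largest maximizer $S(x)$. The same inequality then gives $S(x)\subseteq S(x')$.

Fix $J$ of size $n$. Let $\psi(y)$ be the probability that $S(X)$ meets $J$, when $X_{J^c}=y$ and $X_J$ is standard normal. Then $\psi$ is nondecreasing.

Suppose that the policy is valid. Letting all means outside $J$ tend to infinity shows that $\psi\le\alpha$ everywhere. The FWER equals $\alpha$ when those means equal $t$, so $\psi=\alpha$ almost everywhere.

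If $c_m>0$ for some $m\ge2$, let $x_j\to-\infty$ for one $j\notin J$. Every nonempty $S$ meets a set of size $m$ containing $j$, so $U_S\to-\infty$ and $\psi\to0$. By monotonicity, $\psi<\alpha$ on a set of positive measure, a contradiction.

Otherwise only $c_1$ is positive. The policy then compares each $X_i$ with a common threshold, and $\psi=\alpha$ says that each of these tests has size $\alpha$. Its FWER at zero is $1-(1-\alpha)^K>\alpha$, again a contradiction. ∎

### Proof of Lemma 3.1

Let $\varphi$ be the standard normal density. Set

$$\lambda=\log\frac1\eta,\qquad n=\lceil\lambda\rceil,\qquad\beta=\frac1{60n^3},\qquad H=2+\frac{2\lambda}\beta,\qquad q(x)=\frac1{1+e^{-\beta(x-\tau-H/2)}}.$$

Write $\langle x\rangle$ for the point of $[\tau,\tau+H]$ nearest to $x$. Given $x$, the kernel returns $x$ with probability $1-q(x)$. Otherwise it returns a draw from $N(\langle x\rangle,1)$.

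Let $Z\sim N(0,1)$. If $\theta\le\tau+1$, then $\mathbb E\,q(\theta+Z)\le e^{-\lambda+\beta^2/2}\le2\eta$, so the output is within $2\eta$ of $N(\theta,1)$. If $\theta\ge\tau+H-1$, then likewise $\mathbb E[1-q(\theta+Z)]\le2\eta$, so the output is within $2\eta$ of a mixture of the required kind.

It remains to treat $\tau+1<\theta<\tau+H-1$. We will write the retained part of the density approximately as a signed mixture, whose negative part is dominated by the resampled part.

*Derivatives of $q$.* For complex $|w|\le1$ we have $\operatorname{Re}e^{-w}\ge e^{-1}\cos1>1/6$. Hence $|q(x+z)|\le6q(x)$ for real $x$ and complex $|z|\le1/\beta$. Cauchy's estimate gives

$$|q^{(k)}(x)|\le6\,k!\,\beta^kq(x).\tag{A.1}$$

*A small signed density.* On polynomials of degree less than $n$, define

$$\Psi(P)=\sum_{k\ge1}P^{(k)}(0)\,q^{(k)}(\theta)/k!.$$

Let $P_j$, $j<n$, be the Legendre polynomials. They are orthogonal on $[-1,1]$, where $|P_j|\le1$ and $\int P_j^2=1/(j+\frac12)$. They also satisfy

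$$P_j'(0)=jP_{j-1}(0),\qquad P_j^{(k+2)}(0)=\big(k(k+1)-j(j+1)\big)P_j^{(k)}(0).$$

So $|P_j^{(k)}(0)|\le n^k$, and (A.1) gives $|\Psi(P_j)|\le12\beta n\,q(\theta)$. Put $\rho=\sum_{j<n}(j+\frac12)\Psi(P_j)P_j$. Then $\int_{-1}^1P\rho=\Psi(P)$ whenever $\deg P<n$, and on $[-1,1]$,

$$|\rho|\le6\beta n^3q(\theta)=q(\theta)/10.$$

Let $r(t)=e^{t^2/2}\rho(t)$ on $[-1,1]$, and $r=0$ elsewhere. Since $0\le(\log q)'\le\beta$, for $|t|\le1$ we have

$$|r(t)|\le0.17\,q(\theta)\le\varphi(1)e^{-\beta}q(\theta)\le\varphi(t)\,q(\theta+t).\tag{A.2}$$

*The approximation.* By construction, the function

$$R(z)=\int_{-1}^1e^{zt}\rho(t)\,dt-\big(q(\theta+z)-q(\theta)\big)$$

has vanishing derivatives of orders $0,\dots,n-1$ at zero. Taylor's theorem and (A.1) give $|R(z)|\le\sum_{k\ge n}|z|^k/k!+6(\beta|z|)^n$. Using $\mathbb E|Z|^k\le\sqrt{k!}$, we obtain

$$\mathbb E|R(Z)|\le\sum_{k\ge n}(k!)^{-1/2}+6\cdot60^{-n}\le e^{-n}\le\eta,$$

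provided that $\eta_0$ is small enough.

The output density at $y=\theta+z$ is

$$\varphi(z)\big(1-q(\theta+z)\big)+\int\varphi(y-\langle\theta+t\rangle)\,\varphi(t)q(\theta+t)\,dt.$$

For $|t|\le1$ we have $\varphi(z)e^{zt}\rho(t)=\varphi(z-t)r(t)$ and $\langle\theta+t\rangle=\theta+t$. So the density equals

$$(1-q(\theta))\varphi(y-\theta)+\int\varphi(y-\langle\theta+t\rangle)\big[\varphi(t)q(\theta+t)-r(t)\big]\,dt+\varphi(z)R(z).$$

By (A.2), the first two terms form a nonnegative combination of normal densities with means in $[\tau,\tau+H]$. The last term has $L^1$ norm at most $\eta$. Normalizing the combination therefore changes it by at most $\eta$ in $L^1$. ∎

### Proof of Lemma 3.2

**Part 1.** Translate so that $I\subseteq[-1/32,1/32]$; the power sums still agree. Put $\kappa=n2^{1-d}$. We may assume $\kappa\le1$.

Let $\bar P$ have density $\bar p=n^{-1}\sum_i\varphi(\cdot-s_i)$. For complex $z$, define $u(z)=\varphi(\cdot-z)/\bar p-1$. It has mean zero under $\bar P$. By Jensen's inequality, its $L^2(\bar P)$ norm satisfies

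$$\|u(z)\|^2\le\frac1n\sum_i\int\frac{|\varphi(x-z)|^2}{\varphi(x-s_i)}\,dx-1=\frac1n\sum_ie^{|z-s_i|^2}-1.$$

Thus $u$ is an entire $L^2(\bar P)$-valued function, and $\|u(z)\|\le c:=1/10$ for $|z|\le1/16$.

We multiply symmetric functions of several variables by taking their tensor product and averaging over permutations of the variables. This product is commutative and associative. The $L^2$ norms under powers of $\bar P$ are submultiplicative for it. Using this product, define

$$p_k(s)=\sum_iu(s_i)^k,\qquad e_j(s)=\sum_{i_1<\dots<i_j}u(s_{i_1})\cdots u(s_{i_j}),$$

and similarly for $t$, with the same $\bar P$.

A uniformly permuted $N(s,\mathrm{Id})$ vector has the following density with respect to $\bar P^{\otimes n}$:

$$\frac1{n!}\sum_\sigma\prod_{i=1}^n\big(1+u(s_{\sigma(i)})(x_i)\big)=\sum_{J\subseteq[n]}\binom n{|J|}^{-1}e_{|J|}(s)(x_J).$$

Terms with different $J$ are orthogonal, since $u$ has mean zero. So the squared $L^2$ distance between the densities for $s$ and $t$ is

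$$\sum_{j=1}^n\binom nj^{-1}\|e_j(s)-e_j(t)\|^2.\tag{A.3}$$

By Cauchy's estimate, $u(z)^k$ is within $c^k2^{-d}$ of its Taylor polynomial of degree $d$ when $|z|\le1/32$. The sums of this polynomial over $s$ and over $t$ agree. Therefore

$$\|p_k(s)-p_k(t)\|\le\kappa c^k\qquad(k\ge1).$$

Both $p_k(s)$ and $p_k(t)$ have norm at most $nc^k$. The choice of $\bar P$ gives $p_1(s)=0$, and hence $\|p_1(t)\|\le c$.

Newton's identities state that, as formal series, $\sum_je_j(s)y^j=\exp E_s(y)$, where $E_s(y)=\sum_{k\ge1}(-1)^{k-1}p_k(s)y^k/k$. Moreover,

$$e^{E_s}-e^{E_t}=(E_s-E_t)\int_0^1e^{\xi E_s+(1-\xi)E_t}\,d\xi.$$

So $\|e_j(s)-e_j(t)\|$ is at most the coefficient of $y^j$ in

$$\kappa\Big(\sum_{k\ge1}\frac{(cy)^k}k\Big)\exp\Big(cy+n\sum_{k\ge2}\frac{(cy)^k}k\Big).$$

This series has nonnegative coefficients. Evaluate it at $cy=\frac12\sqrt{j/n}\le\frac12$. The first sum is then less than one, and the exponent is at most $1/2+j/4$. Hence

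$$\|e_j(s)-e_j(t)\|\le\kappa\,e^{1/2+j/4}(2c)^j(n/j)^{j/2}.$$

Since $\binom nj\ge(n/j)^j$, expression (A.3) is at most $\kappa^2e\sum_{j\ge1}(\sqrt e/25)^j<\kappa^2$. The total variation distance is therefore at most $\kappa$.

**Part 2.** The vectors in $I^n$ with the same first $d$ power sums as $s$ form a compact set. Let $t$ minimize $\sum_it_i^{d+1}$ on it.

Suppose that $d+1$ coordinates of $t$ are distinct and interior to $I$. The Jacobian of the first $d+1$ power sums in these coordinates is a Vandermonde matrix with rescaled rows, so it is nonsingular. By the inverse function theorem, we could lower the last power sum while fixing the others, a contradiction. So $t$ takes at most $d$ interior values, and possibly the two endpoints. ∎

### Proof of Proposition 3.1

Take $\eta=\min(\eta_0,\gamma/(6K))$ and $d=\lceil\log_2(2/\eta)\rceil$, with $H$ from Lemma 3.1. Then $d=O(\ell)$ and $H=O(\ell^4)$.

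**Bounding the means.** Set $\tau=\theta_0$ if $[\theta_0,\theta_0+H]\subseteq\Theta_B$, and $\tau=\theta_1$ otherwise. In both cases $M=\tau+H\le\theta_0+2H=O(\ell^4)$.

Let $Q$ consist of $Q_\tau$ followed by the reflection of $Q_0$ about the origin. Up to the errors in Lemma 3.1, the second kernel fixes nonnegative means and moves negative means into $[-H,0]$.

Thus, under any $\theta\in\Omega$, the transformed data are within $4K\eta$ of a mixture of laws $N(\theta',\mathrm{Id})$, with $\theta'\in\Omega\cap[-H,M]^K$ and $h(\theta')=h(\theta)$. By the choice of $\tau$, we can take $\theta'\in\Omega_B$ whenever $\theta\in\Omega_B$. It remains to compare each such $\theta'$ with a listed vector, at a cost of $2K\eta$.

**Reducing the number of values.** For the error, cut $\Theta\cap[-H,0]$ and $(0,M]$ into $O(\ell^4)$ intervals of length at most $1/16$. Group the coordinates of $\theta'$ by interval.

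Since $D$ is symmetric, the $[0,1]$-valued function $\sum_SD_S(x)b(S,\theta')$ is invariant under permutations within groups. Apply Lemma 3.2 to each group, on the closure of its interval. The groups are independent, so the expectation of this function changes by at most $K2^{1-d}\le K\eta$.

Next, round every mean toward zero to a multiple of $\eta$, at a further cost of at most $K\eta$. Call the result $\theta''$. Every true null remains true, so $b(S,\theta'')\ge b(S,\theta')$. Hence

$$Err_{\theta'}(D)\le Err_{\theta''}(D)+2K\eta.$$

For the power, leave the zero coordinates alone, cut the interval $\Theta_B\cap[0,M]$ instead, and round down to $\theta_0+\eta\mathbb Z$. The resulting $\theta''$ lies in $\Omega_B$ and has the same true nulls. The same argument gives $\Pi_{\theta'}(D)\ge\Pi_{\theta''}(D)-2K\eta$.

**Counting.** Each $\theta''$ has at most $m=O(\ell^5)$ distinct coordinates, taken from a grid of $g=O(\ell^4/\eta)$ values. List all such vectors in $\Omega$ and $\Omega_B$, up to permutation, by specifying values and multiplicities. Each list has at most $((K+1)g)^m=\exp(O(\ell^6))$ members. ∎

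### Proof of Theorem 3.1

In the normal case with $\theta_0>3\sqrt\ell$, the threshold $\sqrt{2\ell}$ rejects each true null with probability at most $e^{-\ell}\le\alpha/K$. It misses each mean in $\Theta_B$ with probability at most $e^{-\ell}\le\varepsilon$. This settles that case.

In the other cases, Hoeffding's inequality and a union bound show that, with probability at least $1-\delta$, all power and error estimates are accurate to within $\gamma$. We work on this event.

At each round, the weighted average of $G_{\theta,\omega}(D_t)$ is $\mathcal L(D_t,\pi,\mu)=F(\pi,\mu)$. By (2.3), this is at least $\alpha v$. So the weighted average of the estimates is at least $\alpha v-2\gamma$.

We use the standard bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). For $N$ sequences of losses in an interval of length 2 and learning rate $\gamma$, the cumulative weighted loss exceeds the smallest cumulative loss by at most $(\log N)/\gamma+T\gamma/2$. Here that bound is at most $T\gamma$.

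Let $\hat p$ be the smallest time-averaged power estimate. The smallest time average of $\hat G$ is then $\alpha\hat p+\alpha-\hat e$, and we obtain

$$\alpha\hat p+\alpha-\hat e\ge\alpha v-3\gamma.$$

Let $\bar D=T^{-1}\sum_tD_t$. By (3.1), the symmetric policy $\bar DQ$ has error at most $\hat e+2\gamma$ on $\Omega$ and power at least $\hat p-2\gamma$ on $\Omega_B$. By Lemma 2.1, reordering its rejections preserves these bounds.

The final randomization multiplies error and power by $\alpha/(\hat e+2\gamma)$. So the output is valid. Since $\hat e\ge\alpha$ and $v\le1$, its power is at least

$$\frac{\alpha\hat p-2\alpha\gamma}{\hat e+2\gamma}\ \ge\ \frac{\alpha v+(\hat e-\alpha)-5\gamma}{\hat e+2\gamma}\ \ge\ \frac{\hat e v-5\gamma}{\hat e+2\gamma}\ \ge\ v-\frac{7\gamma}\alpha=v-\varepsilon.$$

The construction uses $O(TN\gamma^{-2}\log(4NT/\delta))$ policy evaluations. By Appendix C, each costs $NK^{O(m)}$ operations if the listed vectors have at most $m$ distinct coordinates. For simple hypotheses, $N=K+1$ and $m=2$. For normal means, $N=\exp(O(\ell^6))$ and $m=O(\ell^5)$. These give the stated running times. ∎

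### Proof of Corollary 3.1

Write $D^*=D^{\pi^*,\mu^*}$. Every weak\* cluster point of $(D_n)$ is maximin, so $D_n\to D^*$ by compactness and uniqueness. Since $D^*$ is binary, the probability of agreement is $\int\sum_SD_{n,S}D^*_Sf_\theta\,dx$, which tends to one. ∎

## Appendix B. Distributions that satisfy the assumptions

Let $X\sim N(\theta,\Sigma)$, with $\Sigma$ nonsingular, unit variances and common correlation $\varrho$. Take $\Lambda(x)=x$. Assumption 2.1 is clear, and Assumption 2.2 follows from

$$f_\theta(x)/f_\theta(\sigma_{ij}x)=\exp\{(\theta_i-\theta_j)(x_i-x_j)/(1-\varrho)\}.$$

The convolution of a nonzero finite signed measure with a normal density is real analytic, and its Fourier transform is not identically zero. Its zero set is therefore null, which is Assumption 2.3. For $\Theta_B\subseteq\Theta$, Assumption 2.4(b) holds if $\varrho=0$ or $\Theta_B$ is bounded.

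The assumptions also hold for independent observations from a one-parameter exponential family, with natural parameter in a compact subset of the interior of its domain, when the natural statistic $\Lambda$ has a Lebesgue density. Take the null law as the dominating measure. Then $\int f_\theta\,d\nu$ is a nonzero entire function of $(\Lambda(x_i))_i$, by uniqueness of Laplace transforms, and the other assumptions are immediate.

Finally, Assumptions 2.1–2.3 exclude ties. Let $\theta$ have $\theta_i\in\Theta_B$ and all other coordinates zero. On $\{\Lambda(x_i)=\Lambda(x_j)\}$, applying Assumption 2.2 at $x$ and at $\sigma_{ij}x$ gives $f_\theta=f_{\sigma_{ij}\theta}$. By Assumption 2.3, this set is null.

## Appendix C. Efficiently evaluating rule (2.4)

Assume independence, with marginal densities $g_t$. Let $\theta$ have distinct values $t_1,\dots,t_m$ with multiplicities $n_1,\dots,n_m$. Define the linear forms

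$$l_j(y)=\sum_{r}g_{t_r}(x_j)\,y_r,\qquad l_j^+(y)=\sum_{r:\,t_r>0}g_{t_r}(x_j)\,y_r.$$

For $J\subseteq[K]$, let $C_J$ be the coefficient of $y_1^{n_1}\cdots y_m^{n_m}$ in $\prod_{j\in J}l_j^+\prod_{j\notin J}l_j$, multiplied by $n_1!\cdots n_m!/K!$. Expanding the product shows that

$$C_J=\frac1{K!}\sum_\sigma f_{\sigma\theta}(x)\,\mathbb I\{J\subseteq h(\sigma\theta)\}.$$

For nonempty $S$, it follows that:

- $A_S=L^{-1}\sum_{j\in S}C_{\{j\}}$ for $\Pi_L$, and $A_S=C_\emptyset$ for $\Pi_{any}$;
- $B_S=C_\emptyset-C_S$ for FWER, and $B_S=C_\emptyset-|S|^{-1}\sum_{j\in S}C_{\{j\}}$ for FDR.

Rule (2.4) needs only $O(K)$ of the quantities $C_J$ for each listed $\theta$. Each is found by multiplying $K$ linear forms in turn, storing at most $(K+1)^m$ coefficients. The cost is $K^{O(m)}$ per listed vector. This extends the dynamic programming approach of RHPA, which treats $m=2$.
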